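\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A quantitative similarity theorem]{A quantitative similarity theorem for pseudospectra with matrix shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A,B$ be complex $N\times N$ matrices. Suppose that, for every square matrix $Z$ of size at most $N^2$, the singular values of the maps $X\mapsto AX-XZ$ and $X\mapsto BX-XZ$ agree up to a factor $K$. We prove that $A$ and $B$ are then related by a similarity of condition number at most $C_NK^{N^2}$. With scalar $Z$ alone no such bound exists, even for $K=1$, by a theorem of Ransford and Walsh. If $A$ has no repeated Jordan block, then matrices $Z$ of size at most $N$ suffice, and the bound improves to $2(2K)^{N/2}$. The latter bound is not far from optimal: for large $N$, there are examples requiring a condition number $\exp(c_KN/\log N)$ for each fixed $K>1$, and $K^{cN}$ when $K\ge N$. We also obtain a bound for simultaneous similarity of tuples, in terms of the singular values of linear pencils.
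\end{abstract}

\maketitle

\section{Introduction and statement of results}\label{S:intro}

Let $A,B$ be complex $N\times N$ matrices, where $N\ge2$. We write $\kappa(W):=\|W\|\|W^{-1}\|$, using the operator norm, and
\[
\kappa(A,B):=\inf\{\kappa(W): W \text{ invertible},~WA=BW\},
\]
with the value $\infty$ if $A,B$ are not similar. Our aim is to estimate $\kappa(A,B)$ from singular values. Given a $k\times k$ matrix $Z$, let
\[
S_{A,Z}(X):=AX-XZ,
\]
acting on the $N\times k$ matrices with the Frobenius norm $\|\cdot\|_F$. For $k=1$ this is just $A-zI$, so we think of $Z$ as a \emph{matrix shift}. Let $\delta_k(A,B)$ be the infimum of those $K\ge1$ such that the singular values $s_1\ge s_2\ge\cdots$ satisfy
\[
K^{-1}s_j(S_{A,Z})\le s_j(S_{B,Z})\le Ks_j(S_{A,Z})
\]
for all $j$ and all square matrices $Z$ of size at most $k$.

A similarity $W$ changes each singular value by a factor at most $\kappa(W)$. Replacing $A$ by the direct sum $A^{(r)}$ of $r$ copies of $A$ repeats each singular value $r$ times. Hence
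\begin{equation}\label{E:easy}
\delta_k(A,B)\le\kappa(A^{(r)},B^{(r)})\le\kappa(A,B)\qquad(k,r\ge1).
\end{equation}
We prove a converse. Denote by $m(A)$ the largest number of times that one and the same block occurs in the Jordan form of $A$. In particular, $m(A)=1$ if $A$ has distinct eigenvalues, or more generally if $A$ is non-derogatory.

\begin{theorem}\label{T:main}
Let $A,B$ be complex $N\times N$ matrices, and let $m:=m(A)$.
\begin{enumerate}[\normalfont(i)]
\item If $m=1$, then, with $\gamma$ denoting Euler's constant,
\[
\kappa(A,B)\le 2\bigl(e^\gamma\delta_N(A,B)\bigr)^{N/2}.
\]
\item In all cases, with a constant $C_N$ depending only on $N$,
\[
\kappa(A,B)\le C_N\,\delta_{mN}(A,B)^{(m-1/2)N}.
\]
\end{enumerate}
\end{theorem}

The exponential growth in (i) is nearly attained, even when all the singular values in question are almost equal.

\begin{theorem}\label{T:sharp}
For each $K_0>1$ there exists $N_0$ with the following property. If $N\ge N_0$ and $K\ge K_0$, then there is a non-derogatory $N\times N$ matrix $A$ whose transpose $B:=A^T$ satisfies
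\[
\kappa(A\oplus A,B\oplus B)\le K,
\]
and hence $\delta_k(A,B)\le K$ for all $k$, but
\begin{equation}\label{E:sharp}
\log\kappa(A,B)\ge 10^{-5}\,\frac{N(\log K)^2}{\log(NK)}.
\end{equation}
\end{theorem}

Since the constants in Theorem~\ref{T:main} involve neither the norms nor the eigenvalues of the matrices, the theorem yields a criterion for the similarity of matrix-valued functions.

\begin{corollary}\label{C:families}
Let $\mu$ be a $\sigma$-finite measure. Two elements $A,B$ of the algebra $M_N(L^\infty(\mu))$ are similar in that algebra if and only if there exists $K<\infty$ such that $\delta_{N^2}(A(\omega),B(\omega))\le K$ for almost every $\omega$.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{E:easy}. Conversely, Theorem~\ref{T:main} provides a constant $C$ with $\kappa(A(\omega),B(\omega))<C$ almost everywhere. The conditions $\|W\|\le1$, $\|W^{-1}\|\le C$ define a compact set of matrices, and the relation $WA=BW$ is closed. By the Kuratowski--Ryll-Nardzewski selection theorem, such a $W$ can be chosen as a Borel function of the pair of matrices, wherever one exists. This gives the required similarity.
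\end{proof}

\begin{remarks}
(i) Consider the supremum of $\log\kappa(A,B)$ over pairs with $m(A)=1$ and $\delta_N(A,B)\le K$, where $N$ is large. By Theorems~\ref{T:main} and~\ref{T:sharp}, it has exact order $N\log K$ when $K\ge N$. For fixed $K>1$, its order lies between $N/\log N$ and $N$.

(ii) Two things are left unresolved when Jordan blocks are repeated. The constant $C_N$ comes from a compactness argument and is not explicit. Also, for the best exponent valid for all $N\times N$ matrices, we only obtain that it lies between a multiple of $N$ and $N^2$.

(iii) We have $\delta_N(A,B)=1$ if and only if $A,B$ are unitarily equivalent; see Proposition~\ref{P:unitary}. We do not know the least $k$, as a function of $N$, for which $\delta_k$ controls $\kappa$.
\end{remarks}

The problem comes from the study of pseudospectra, for which the standard reference is \cite{TE05}. Fortier Bourque and Ransford \cite{FR09} called two matrices with $\delta_1(A,B)=1$ matrices with \emph{super-identical pseudospectra}, and showed that they satisfy $\|p(A)\|\le\sqrt N\|p(B)\|$ for all polynomials $p$. Armentia, Gracia and Velasco \cite{AGV12} proved that such matrices are similar. Ransford and Walsh \cite{RW21} lowered $\sqrt N$ to $\sqrt{N-2}$ for $N\ge4$, and considered whether the two results might have a common explanation in a bound $\kappa(A,B)\le C(N)$. They showed that they do not: already for $N=4$, the ratio $s_2(B^2)/s_2(A^2)$, which is a lower bound for $\kappa(A,B)$, can be arbitrarily large.

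Their argument raises the question of whether a mismatch of singular values is the only possible obstruction to a well-conditioned similarity. Theorem~\ref{T:main} says that, in each fixed dimension, it is, once matrix shifts are admitted. Theorem~\ref{T:sharp} says that this is far from true uniformly in the dimension. The matrices in that theorem have super-identical pseudospectra, indeed $p(A)$ and $p(B)$ have the same singular values for every polynomial $p$, and the obstruction is topological.

Criteria for similarity in terms of ranks have a long history. Gauger and Byrnes \cite{GB77} showed that $A,B$ are similar if and only if $S_{A,A}$, $S_{A,B}$ and $S_{B,B}$ have equal rank. Derksen, Klep, Makam and Vol\v{c}i\v{c} \cite{DKMV23}, settling the two-sided form of a conjecture of Hadwin and Larson, showed that the ranks of linear pencils determine a tuple of matrices up to simultaneous similarity. Ranks carry no information about condition numbers, but our method gives the following metric counterpart of their theorem.

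\begin{theorem}\label{T:tuples}
Let $A_1,\dots,A_g,B_1,\dots,B_g$ be complex $N\times N$ matrices, and let $K\ge1$. Suppose that, for all square matrices $T_0,\dots,T_g$ of any common size, corresponding singular values of
\[
I\otimes T_0+\sum_{\nu=1}^g A_\nu\otimes T_\nu
\quad\text{and}\quad
I\otimes T_0+\sum_{\nu=1}^g B_\nu\otimes T_\nu
\]
agree up to a factor $K$. Then there is an invertible $W$ such that $WA_\nu=B_\nu W$ for all $\nu$ and $\kappa(W)\le C_NK^{N^2}$, where $C_N$ depends only on $N$.
\end{theorem}

The closest earlier work on condition numbers is that of Aouichaoui \cite{Ao26}. He answered Kaplansky's second test problem by constructing non-similar compact operators $A,B$ with $A\oplus A$ similar to $B\oplus B$. He also proved that, for matrices of a fixed size, and for families of such matrices, a well-conditioned similarity between multiples of $A$ and $B$ yields one between $A$ and $B$. Thus, for cancellation, the qualitative contrast between fixed and unbounded dimension is due to him. By \eqref{E:easy}, Theorem~\ref{T:main} implies a cancellation bound of this kind, but its hypothesis is purely numerical: no similarity is supplied to start from. Theorem~\ref{T:sharp} shows that every such cancellation bound must grow almost exponentially with $N$.

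Section~\ref{S:small} converts information about singular values into information about intertwining matrices. Part (i) of Theorem~\ref{T:main} is proved in Section~\ref{S:simple}, and part (ii) in Section~\ref{S:general}, together with Theorem~\ref{T:tuples}. Section~\ref{S:sharp}, which can be read independently, contains the proof of Theorem~\ref{T:sharp}.

\section{Small singular values and intertwiners}\label{S:small}

We set $s_j:=0$ when $j$ exceeds the rank. By the singular values of a bilinear form on a product of finite-dimensional Hilbert spaces, we mean those of its matrix in orthonormal bases. The first lemma is a standard piece of perturbation theory.

\begin{lemma}\label{L:perturb}
Let $T,R$ be linear maps between two finite-dimensional Hilbert spaces, let $q$ be the rank of $T$, and let $R_0:\ker T\to(\ran T)^\perp$ be the compression of $R$. Then
\[
\lim_{t\to0^+}s_{q+j}(T+tR)/t=s_j(R_0)\qquad(j\ge1).
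\]
\end{lemma}

\begin{proof}
In suitable orthonormal bases,
\[
T+tR=\begin{pmatrix}T_1+O(t)&O(t)\\O(t)&tR_0\end{pmatrix},
\]
where $T_1$ is an invertible $q\times q$ matrix. Block elimination reduces this to $(T_1+O(t))\oplus(tR_0+O(t^2))$. It does so by multiplying on each side by a matrix $I+O(t)$, which changes each singular value by a factor $1+O(t)$.
\end{proof}

For square matrices $A,M$, let
\[
\cI(A,M):=\{X:XA=MX\},
\]
with the Frobenius norm. We view elements of $\cI(A,M)^r$ as block rows and elements of $\cI(M,A)^r$ as block columns. Given an $rN\times rN$ matrix $E$ and $M\in\{A,B\}$, define a bilinear form by
\[
\beta_{M,E}(X,Y):=\tr(EYX)\qquad\bigl(X\in\cI(A,M)^r,~Y\in\cI(M,A)^r\bigr).
\]

\begin{lemma}\label{L:forms}
Let $r\ge1$ and suppose that $\delta_{rN}(A,B)\le K<\infty$. Then $A,B$ are similar and, for every $rN\times rN$ matrix $E$,
\begin{equation}\label{E:forms}
s_j(\beta_{B,E})\ge K^{-1}s_j(\beta_{A,E})\qquad(j\ge1).
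\end{equation}
\end{lemma}

\begin{proof}
The maps $S_{A,Z}$ and $S_{B,Z}$ have equal rank whenever $Z$ has size at most $rN$. If $Z$ is the Jordan block of size $k$ with eigenvalue $\lambda$, then $\ker S_{M,Z}$ is isomorphic to $\ker(M-\lambda I)^k$. So $A,B$ have the same Jordan form.

Now take $Z:=A^{(r)}-tE$. Then $S_{M,Z}=T_M+tR$, where $T_M:=S_{M,A^{(r)}}$ and $R(X):=XE$. The kernel of $T_M$ is $\cI(A,M)^r$. A matrix $Y^*$ is orthogonal to $\ran T_M$ if and only if $YM=A^{(r)}Y$, that is, $Y\in\cI(M,A)^r$. As $\langle XE,Y^*\rangle=\tr(EYX)$, the compression $R_0$ has the same singular values as $\beta_{M,E}$. Since $T_A$ and $T_B$ have equal rank, \eqref{E:forms} follows from Lemma~\ref{L:perturb}.
\end{proof}

We next put all the intertwiners into triangular form.

\begin{lemma}\label{L:flag}
Let $A,B$ be similar. After replacing each by a unitarily equivalent matrix, we can arrange that all members of $\cI(A,A)$, $\cI(A,B)$ and $\cI(B,A)$ are block upper triangular with respect to a single partition $N=n_1+\dots+n_q$, where $1\le n_i\le m(A)$ for all $i$.
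\end{lemma}

\begin{proof}
On the generalized eigenspace of $A$ for an eigenvalue $\lambda$, set $T:=A-\lambda I$ and
\[
V_{a,b}:=\ker T^{a-1}+(\ker T^a\cap\ran T^b)\qquad(a\ge1,~b\ge0).
\]
These subspaces form a chain refining the chain $(\ker T^a)$, and they are invariant under $\cI(A,A)$. Inspection of a Jordan basis shows that $\dim (V_{a,b}/V_{a,b+1})$ is the number of Jordan blocks of size $a+b$ with eigenvalue $\lambda$. Taking the eigenvalues in turn, we obtain a chain $0=V_0\subsetneq\dots\subsetneq V_q=\CC^N$, invariant under $\cI(A,A)$, with $\dim(V_i/V_{i-1})\le m(A)$.

Let $W_0\in\cI(A,B)$ be invertible. Then $\cI(A,B)=W_0\cI(A,A)$ and $\cI(B,A)=\cI(A,A)W_0^{-1}$. It therefore suffices to express $A$ and $B$ in orthonormal bases adapted to the chains $(V_i)$ and $(W_0V_i)$ respectively.
\end{proof}

These replacements affect neither $\kappa$ nor $\delta_k$. We shall write $X^{[i]}$ for the $i$-th diagonal block of $X$.

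We end the section by justifying Remark~(iii).

\begin{proposition}\label{P:unitary}
We have $\delta_N(A,B)=1$ if and only if $A,B$ are unitarily equivalent.
\end{proposition}

\begin{proof}
One direction is \eqref{E:easy}. For the other, use \eqref{E:forms} with $r=1$, $E=I$ and $K=1$. The singular values of $\beta_{M,I}$ are at most $1$. The number equal to $1$ is the dimension of $\{X\in\cI(A,M):X^*\in\cI(M,A)\}$, the space of intertwiners of $(A,A^*)$ with $(M,M^*)$. Let $a_i,b_i$ be the multiplicities in $A,B$ of the different unitarily irreducible summands. By Schur's lemma, \eqref{E:forms} gives $\sum a_ib_i\ge\sum a_i^2$. By symmetry $\sum a_ib_i\ge\sum b_i^2$, and so $\sum(a_i-b_i)^2\le0$.
\end{proof}

\section{Matrices with no repeated Jordan block}\label{S:simple}

The next lemma exhibits $A$ as a summand of a multiple of $B$, with bounds. It is a metric analogue of a familiar step in the proof of Auslander's isomorphism criterion for modules, compare \cite{Bo89}.

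\begin{lemma}\label{L:split}
If $K:=\delta_N(A,B)<\infty$, then there exist finitely many $X_a\in\cI(A,B)$ and $Y_a\in\cI(B,A)$ such that
\[
\sum_aY_aX_a=I,\qquad \sum_a\|X_a\|_F^2\le NK,\qquad \sum_a\|Y_a\|_F^2\le NK.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex hull of the products $YX$, where $X\in\cI(A,B)$ and $Y\in\cI(B,A)$ have Frobenius norm at most $\sqrt{NK}$. This set is compact and balanced. For each $N\times N$ matrix $E$, Lemma~\ref{L:forms} gives
\[
\max_{T\in\mathcal C}|\tr(ET)|=NKs_1(\beta_{B,E})\ge Ns_1(\beta_{A,E})\ge|\beta_{A,E}(I,I)|=|\tr E|.
\]
By the separation theorem, $I\in\mathcal C$. Write $I$ as a convex combination $\sum_ap_aY_aX_a$, and absorb a factor $\sqrt{p_a}$ into each of $X_a$ and $Y_a$.
\end{proof}

We also need to bound a condition number by the arithmetic and geometric means of the squared singular values. The following inequality is from \cite{GEJ95}.

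\begin{lemma}\label{L:means}
If $W$ is an invertible $N\times N$ matrix, then
\[
\kappa(W)\le\frac{2}{|\det W|}\Bigl(\frac{\|W\|_F^2}{N}\Bigr)^{N/2}.
\]
\end{lemma}

\begin{proof}
The $N$ numbers $s_1^2/2,s_1^2/2,s_2^2,\dots,s_{N-1}^2$ have sum at most $\|W\|_F^2$ and product $\kappa(W)^2|\det W|^2/4$. Apply the AM-GM inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}\,(i)]
We may suppose that $K:=\delta_N(A,B)<\infty$. By Lemmas~\ref{L:forms} and~\ref{L:flag}, we may also suppose that all intertwiners are upper triangular. Take $X_a,Y_a$ as in Lemma~\ref{L:split}. Their diagonal entries satisfy $\sum_aY_a^{[i]}X_a^{[i]}=1$, so
\begin{equation}\label{E:CS}
\Bigl(\sum_a|X_a^{[i]}|^2\Bigr)\Bigl(\sum_a|Y_a^{[i]}|^2\Bigr)\ge1\qquad(1\le i\le N).
\end{equation}

Let $(\xi_a)$ be independent standard complex Gaussian variables, and set $X:=\sum_a\xi_aX_a$ and $Y:=\sum_a\xi_aY_a$. A centred complex Gaussian variable $\xi$ of variance $v>0$ satisfies $\EE\log|\xi|^2=\log v-\gamma$. Hence, by \eqref{E:CS}, the matrices $X,Y$ are almost surely invertible, and
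\[
\EE\log|\det X\det Y|\ge-N\gamma.
\]
By Jensen's inequality, $\EE\log(\|X\|_F^2/N)\le\log K$, and the same holds for $Y$. Both $\kappa(X)$ and $\kappa(Y)$ are at least $\kappa(A,B)$, so Lemma~\ref{L:means} yields
\[
2\log\kappa(A,B)\le\EE\log\bigl(\kappa(X)\kappa(Y)\bigr)\le2\log2+N\gamma+N\log K.\qedhere
\]
\end{proof}

\section{General matrices and tuples}\label{S:general}

Once the diagonal blocks are matrices, the Gaussian argument breaks down. For example, the $3\times3$ identity matrix is a sum of products of skew-symmetric matrices, yet every $3\times3$ skew-symmetric matrix is singular. We shall instead take linear combinations with matrix coefficients, and afterwards cancel the extra copies of $A$ and $B$ that this introduces.

For a tuple $T=(T_1,\dots,T_d)$ of $n\times n$ matrices, let
\[
\capa(T):=\inf\Bigl\{\sum_a\|PT_aQ\|_F^2:P,Q\in SL_n(\CC)\Bigr\}.
\]
Up to normalization, this is the capacity of Gurvits \cite{Gu04}. The tuples of capacity zero form the null cone of the action of $SL_n\times SL_n$. We shall use the following result of Derksen and Makam \cite{DM17}, which is trivial if $n=1$.

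\begin{theorem}[Derksen--Makam]\label{T:DM}
If $\capa(T)>0$ and $k\ge\max\{1,n-1\}$, then there are $k\times k$ matrices $G_1,\dots,G_d$ such that $\det(\sum_aG_a\otimes T_a)\ne0$.
\end{theorem}

\begin{lemma}\label{L:blowup}
Given $n,d$ and $k\ge\max\{1,n-1\}$, there exists $c>0$ such that, for all $d$-tuples $T$ of $n\times n$ matrices,
\[
\max_{\|G_a\|\le1}\Bigl|\det\Bigl(\sum_aG_a\otimes T_a\Bigr)\Bigr|\ge c\,\capa(T)^{nk/2},
\]
the maximum being taken over $k\times k$ matrices.
\end{lemma}

\begin{proof}
Call the left-hand side $F(T)$. The function $F$ is continuous, homogeneous of degree $nk$, and invariant under $SL_n\times SL_n$. We may assume that $\capa(T)=1$. An element $T'$ of least norm in the closure of the orbit of $T$ satisfies $F(T')=F(T)$, and lies in the set defined by
\[
\sum_a\|T'_a\|_F^2=1,\qquad\sum_a\|PT'_aQ\|_F^2\ge1\quad(P,Q\in SL_n(\CC)).
\]
This set is compact and does not depend on $T$. By Theorem~\ref{T:DM}, the function $F$ has a positive minimum on it.
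\end{proof}

The next lemma is the place where singular values other than the largest one are used in \eqref{E:forms}.

\begin{lemma}\label{L:cap}
Suppose that $\cI(A,A)$, $\cI(A,B)$ and $\cI(B,A)$ consist of block upper triangular matrices with block sizes $n_i\le m$, and that \eqref{E:forms} holds for all $r\le m$. Let $(X_a)$ and $(Y_a)$ be orthonormal bases of $\cI(A,B)$ and $\cI(B,A)$. Then, for each $i$,
\[
\capa\bigl((X_a^{[i]})_a\bigr)\,\capa\bigl((Y_a^{[i]})_a\bigr)\ge(NK)^{-2}.
\]
\end{lemma}

\begin{proof}
Set $n:=n_i$ and fix $P,Q\in SL_n(\CC)$. Let $p_1,\dots,p_n$ be the rows of $P$, and $q_1,\dots,q_n$ the columns of $Q$. For $M\in\{A,B\}$, define maps into $\CC^n$ by
\begin{align*}
\Phi_M(U)&:=\sum_hU_h^{[i]}q_h &&\bigl(U\in\cI(A,M)^n\bigr),\\
\Psi_M(V)&:=\sum_h\bigl(p_hV_h^{[i]}\bigr)^T &&\bigl(V\in\cI(M,A)^n\bigr).
\end{align*}
By triangularity,
\[
\Psi_M(V)^T\Phi_M(U)=\sum_{h,h'}p_{h'}(V_{h'}U_h)^{[i]}q_h.
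\]
The right-hand side is a linear functional of the $nN\times nN$ matrix $VU$, and this functional does not depend on $M$. It therefore equals $\beta_{M,E}(U,V)$, with one matrix $E$ serving for both choices of $M$. Consequently
\[
\prod_{j=1}^ns_j(\beta_{M,E})^2=\det(\Phi_M\Phi_M^*)\det(\Psi_M\Psi_M^*).
\]

Choosing an orthonormal basis of $\cI(A,A)$ that contains $I/\sqrt N$, we see that $\Phi_A\Phi_A^*\ge QQ^*/N$ and $\Psi_A\Psi_A^*\ge P^T\overline P/N$. So, for $M=A$, the product above is at least $N^{-2n}$. Evaluating it for $M=B$ in the given bases, and using \eqref{E:forms}, we get
\[
\det\Bigl(\sum_aX_a^{[i]}QQ^*(X_a^{[i]})^*\Bigr)\det\Bigl(\sum_a(Y_a^{[i]})^*P^*PY_a^{[i]}\Bigr)\ge(NK)^{-2n}.
\]
Now $\tr H\ge(\det H)^{1/n}$ for every positive semidefinite $n\times n$ matrix $H$. Hence, for all $P',Q'\in SL_n(\CC)$,
\[
\Bigl(\sum_a\|P'X_a^{[i]}Q\|_F^2\Bigr)\Bigl(\sum_a\|PY_a^{[i]}Q'\|_F^2\Bigr)\ge(NK)^{-2}.
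\]
Take the infimum over $P,Q,P',Q'$.
\end{proof}

The last ingredient says that a common summand can be cancelled with no loss in the determinant. The use of a scalar resolvent for cancellation is in the spirit of \cite{GM88}.

\begin{lemma}\label{L:cancel}
Let $C$ be a square matrix of any size, and let $T\in\cI(A\oplus C,B\oplus C)$ be invertible with $\|T\|\le1$. Then $\kappa(A,B)\le1/|\det T|$.
\end{lemma}

\begin{proof}
By scaling and passing to a limit, we may assume that $\|T\|<1$. Write $T=(T_{ij})$ as a $2\times2$ block matrix, and set
\[
W(z):=T_{11}+T_{12}(zI-T_{22})^{-1}T_{21}\qquad(|z|=1).
\]
Each block of $T$ is an intertwiner, so $W(z)\in\cI(A,B)$. If $u\in\CC^N$ and $v:=(zI-T_{22})^{-1}T_{21}u$, then $T(u,v)=(W(z)u,zv)$. It follows that $\|W(z)\|\le1$. By Schur's formula,
\[
\det\bigl(T-(0\oplus zI)\bigr)=\det(T_{22}-zI)\det W(z).
\]
Take logarithms of moduli and average over the unit circle. The left-hand side is a polynomial in $z$, so it contributes at least $\log|\det T|$. The first factor on the right contributes $0$, because the eigenvalues of $T_{22}$ lie in the open unit disk. Thus $|\det W(z)|\ge|\det T|$ for some $z$. Finally, an invertible contraction $W$ satisfies $\kappa(W)\le1/s_N(W)\le1/|\det W|$.
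\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}\,(ii)]
By part (i), we may assume that $m\ge2$. We may also assume that $K:=\delta_{mN}(A,B)<\infty$. Lemmas~\ref{L:forms} and~\ref{L:flag} place us in the situation of Lemma~\ref{L:cap}. Pad the bases $(X_a)$ and $(Y_a)$ with zero matrices so that each has length $N^2$, and set
\[
x:=\prod_i\capa\bigl((X_a^{[i]})_a\bigr)^{n_i/2},\qquad
y:=\prod_i\capa\bigl((Y_a^{[i]})_a\bigr)^{n_i/2}.
\]
By Lemma~\ref{L:cap}, $xy\ge(NK)^{-N}$.

Let $k\in\{m-1,m\}$. If the $G_a$ are $k\times k$ contractions, then $\sum_aG_a\otimes X_a$ belongs to $\cI(A^{(k)},B^{(k)})$, has norm at most $N^2$, and has determinant
\[
\prod_i\det\Bigl(\sum_aG_a\otimes X_a^{[i]}\Bigr).
\]
Each factor is a polynomial in the entries of the $G_a$, and Lemma~\ref{L:blowup} bounds its maximum modulus from below. The maximum modulus of the product is at least a constant times the product of the maximum moduli. Indeed, the degrees, the number of variables and the number of factors are bounded in terms of $N$, and a product of non-zero polynomials is non-zero, so this follows by compactness. The same reasoning applies to the $Y_a$. After rescaling, we obtain contractions $\mathbf X_k\in\cI(A^{(k)},B^{(k)})$ and $\mathbf Y_k\in\cI(B^{(k)},A^{(k)})$ such that
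\[
|\det\mathbf X_k|\ge c_Nx^k,\qquad|\det\mathbf Y_k|\ge c_Ny^k,
\]
where $c_N>0$ depends only on $N$.

Suppose that $x\ge y$. The contraction $T:=(I_N\oplus\mathbf Y_{m-1})\mathbf X_m$ belongs to $\cI(A\oplus C,B\oplus C)$, where $C:=A^{(m-1)}$, and
\[
|\det T|\ge c_N^2x^my^{m-1}\ge c_N^2(xy)^{m-1/2}\ge c_N^2(NK)^{-(m-1/2)N}.
\]
Lemma~\ref{L:cancel} now gives the result. If $x<y$, use $(I_N\oplus\mathbf X_{m-1})\mathbf Y_m$ instead, and note that $\kappa(B,A)=\kappa(A,B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:tuples}]
Let $A,B,M$ now denote tuples, and interpret $\cI(A,M)$ as the space of simultaneous intertwiners. We first check that \eqref{E:forms} holds for every $r$. On $(g+1)$-tuples of $N\times rN$ matrices, consider the map
\[
\bigl(X,(V_\nu)_\nu\bigr)\mapsto\Bigl(\bigl(M_\nu X-XA_\nu^{(r)}\bigr)_\nu,~\sum_\nu\bigl(M_\nu V_\nu-V_\nu A_\nu^{(r)}\bigr)+tXE\Bigr).
\]
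It has the form $I\otimes T_0+\sum_\nu M_\nu\otimes T_\nu$, with square coefficients independent of $M$. Hence its singular values for $M=A$ and $M=B$ agree up to a factor $K$.

For $t=0$, it is the direct sum of a map acting on $X$ and a map acting on $(V_\nu)$. The first has kernel $\cI(A,M)^r$. The orthogonal complement of the range of the second is $\{Y^*:Y\in\cI(M,A)^r\}$. So the compression in Lemma~\ref{L:perturb} has the same non-zero singular values as $\beta_{M,E}$, and \eqref{E:forms} follows.

Lemma~\ref{L:cap} now applies with a single block and $m=N$. Its proof, that of Lemma~\ref{L:cancel}, and the preceding argument are unchanged for tuples. They give the exponent $(N-1/2)N\le N^2$.
\end{proof}

\section{Sharpness}\label{S:sharp}

A line bundle $L$ may be non-trivial although $L\oplus L$ is trivial. Vector bundles are a classical source of such failures of cancellation for modules, see \cite{Sw62}. We shall restrict a bundle of this kind to a grid of complex lines, and then sample its sections at finitely many points. The strength of \eqref{E:sharp} comes from the fact that about $\log N$ lines are enough to retain the obstruction.

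Let $D$ be a positive multiple of $8$, and let $t_p:=2\pi p/D$ for $p\in\ZZ$. Let $\Gamma\subset(\CC/2\pi\ZZ)^2$ be the union of the $D$ \emph{vertical lines} $t\mapsto(t_p,t)$ and the $D$ \emph{horizontal lines} $t\mapsto(t,t_q)$. The points $(t_p,t_q)$ are the \emph{nodes}. For $\eta\ge0$, let $\Gamma_\eta$ be the part of $\Gamma$ where $|\im t|\le\eta$. Let $\cP$ be the algebra of functions on $\Gamma$ whose restriction to each line is a trigonometric polynomial in $t$. Finally, set
\[
\sigma(\eta):=\sum_{n\ge1}\frac1{\sinh(n\eta/2)}\qquad(\eta>0),
\]
which is a decreasing function of $\eta$.

The proof of the next lemma uses a device familiar from P\'olya's work on integer-valued entire functions \cite{Po15}: a finite difference of high order is both small and an integer, so it vanishes.

\begin{lemma}\label{L:parity}
Let $\eta>0$, and let $r$ be an integer with $2\le r\le\eta D/(8\pi)$. Let $f\in\cP$ satisfy $\bigl|\log|f|\bigr|\le\Lambda$ on $\Gamma_\eta$, where $\Lambda\sigma(\eta)\le e^r$. Then the closed curves $t\mapsto f(0,t)$ and $t\mapsto f(\pi/2,t)$, for $0\le t\le2\pi$, have winding numbers about $0$ of the same parity.
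\end{lemma}

\begin{proof}
On each line, $f$ has a holomorphic logarithm in a neighbourhood of the strip $|\im t|\le\eta$, of the form
\[
L(t)=i\nu t+\sum_{n\in\ZZ}c_ne^{int},
\]
where $\nu$ is the winding number. For $n\ne0$, the $n$-th Fourier coefficient of $\log|f|$ on $\im t=\pm\eta$ is $(c_ne^{\mp n\eta}+\overline{c_{-n}}e^{\pm n\eta})/2$. Both these numbers have modulus at most $\Lambda$. Solving for $c_n$, we find that
\[
|c_n|\le\Lambda/\sinh(|n|\eta)\qquad(n\ne0).
\]
Let $\Delta$ be the forward difference with step $2\pi/D$. As $r\ge2$, the operator $\Delta^r$ annihilates $i\nu t+c_0$. Using $u\le e^{u-1}$, we have $(4\pi n/D)^r\le e^{-r}e^{n\eta/2}$ for $n\ge1$. Also $e^{u/2}/\sinh u\le1/\sinh(u/2)$ for $u>0$. Hence, for real $t$,
\begin{equation}\label{E:diff}
2^r|\Delta^rL(t)|\le2\sum_{n\ge1}\frac{\Lambda}{\sinh(n\eta)}\Bigl(\frac{4\pi n}{D}\Bigr)^r\le2\Lambda\sigma(\eta)e^{-r}\le2.
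\end{equation}

Let $L_p,\nu_p$ be the logarithm and winding number on the $p$-th vertical line, and let $L'_q,\nu'_q$ be those on the $q$-th horizontal line, all taken to be $D$-periodic in the subscript. The two logarithms at a node differ by a multiple of $2\pi i$, so
\[
k_{p,q}:=\frac{L_p(t_q)-L'_q(t_p)}{2\pi i}\in\ZZ\qquad(p,q\in\ZZ).
\]
Let $\Delta_1,\Delta_2$ be the forward differences in $p,q$. Each increases a supremum norm by a factor at most $2$. So \eqref{E:diff} gives $|\Delta_1^r\Delta_2^rk|\le4/(2\pi)<1$, and therefore $(\Delta_1\Delta_2)^rk=0$.

We have
\[
k_{p,q+D}-k_{p,q}=\nu_p,\qquad k_{p+D,q}-k_{p,q}=-\nu'_q.
\]
Thus the integer array $v:=\Delta_1\Delta_2k$ is $D$-periodic in both variables, and
\[
\sum_{q=0}^{D-1}v_{p,q}=\nu_{p+1}-\nu_p.
\]
On periodic arrays, $\Delta_1\Delta_2$ is diagonalized by the discrete Fourier transform. Hence $(\Delta_1\Delta_2)^{r-1}v=0$ implies $\Delta_1\Delta_2v=0$, that is,
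\[
v_{p,q}=v_{0,q}+(v_{p,0}-v_{0,0}).
\]
Summing over $q$ gives $\nu_{p+1}-\nu_p\equiv\nu_1-\nu_0\pmod D$. Consequently
\[
\nu_{D/4}-\nu_0\equiv(D/4)(\nu_1-\nu_0)\pmod D.
\]
As $D/4$ is even and $t_{D/4}=\pi/2$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Throughout, `for large $N$' means for $N$ beyond a threshold depending only on $K_0$.

\emph{Step 1: Parameters.} Set
\[
\rho:=\tfrac12\log K,\quad\rho_0:=\tfrac12\log K_0,\quad u:=\frac{\log(NK)}{\log K},\quad r:=\lceil2\log(NK)\rceil.
\]
Let $D$ be the least multiple of $8$ with $D\ge32\pi r/\rho$, and let $\ell$ be the largest odd integer not exceeding $N/(4D)$. Note that $1\le u\le1+\log N/\log K_0$. For large $N$, we have $2\le r\le3\log(NK)$, and
\begin{equation}\label{E:param}
D\le192\pi u+8\le612u\le N,\qquad \ell\ge\frac{N}{5D}\ge\frac{N}{3060u}.
\end{equation}
Also, as soon as $N\ge\sigma(\rho_0/4)$, we have
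\begin{equation}\label{E:param2}
N\rho\,\sigma(\rho/4)\le N^2K^2\le e^r.
\end{equation}

\emph{Step 2: Two spaces of functions.} Define an inner-product norm on $\cP$ by
\[
\|f\|^2:=\sum_{\text{lines}}\frac1{4\pi}\int_0^{2\pi}\bigl(|f(t+i\rho)|^2+|f(t-i\rho)|^2\bigr)\,dt,
\]
where $f$ is regarded on each line as a function of the parameter. A line on which $f=\sum_nc_ne^{int}$ contributes $\sum_n|c_n|^2\cosh(2n\rho)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{E:eval}
\sup_{\Gamma_{\rho/2}}|f|\le\bigl(2\coth(\rho/2)\bigr)^{1/2}\|f\|.
\end{equation}
Let $\cP_\pm$ be the subspace of those $f\in\cP$ such that
\[
f(0,t+\pi)=f(0,t)\quad\text{and}\quad f(\pi/2,t+\pi)=\pm f(\pi/2,t).
\]
Then $1\in\cP_+$ and $\cP_-\cP_\pm\subset\cP_\mp$. The functions $a(x,y):=\cos x$ and $b_\pm(x,y):=e^{\pm iy}\sin x$ all lie in $\cP_-$, and $a^2+b_+b_-=1$. Hence
\[
\Theta:=\begin{pmatrix}a&-b_-\\b_+&a\end{pmatrix}
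=\begin{pmatrix}1&0\\0&e^{iy}\end{pmatrix}
\begin{pmatrix}\cos x&-\sin x\\\sin x&\cos x\end{pmatrix}
\begin{pmatrix}1&0\\0&e^{-iy}\end{pmatrix}
\]
and its inverse have entries in $\cP_-$. The middle factor is normal, with eigenvalues $e^{\pm ix}$. At each point of $\Gamma$, one of $x,y$ is real. Therefore
\begin{equation}\label{E:theta}
\|\Theta\|\le e^\rho\quad\text{and}\quad\|\Theta^{-1}\|\le e^\rho\quad\text{on }\Gamma_\rho.
\end{equation}

Choose a set $\Sigma\subset\Gamma_0$ of $\lfloor N/2\rfloor$ points that includes $\ell$ equally spaced points on each line, contains no node, and contains no two points of the same line whose parameters differ by $\pi$. This is possible because $\ell$ is odd and $2D\ell\le N/2$.

The restriction maps $\cP_\pm\to\CC^\Sigma$ are surjective. To see this, fix a point of $\Sigma$, with parameter $s$. Consider the finite set consisting of the parameters of the nodes and of the points of $\Sigma$ on its line, together with their translates by $\pi$. Take a trigonometric polynomial $h$ that equals $1$ at $s$ and vanishes on the rest of this set. For a suitable sign, the function $h(t)\pm h(t+\pi)$, extended by zero to the other lines, belongs to the desired space. Its restriction to $\Sigma$ is the indicator of the chosen point.

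Let $H_\pm$ be $\CC^\Sigma$ with the quotient norm from $\cP_\pm$. By \eqref{E:eval} this is indeed a norm, so $H_\pm$ is a Hilbert space. Let $H'_\pm$ be $\CC^\Sigma$ with the dual norm under the bilinear pairing $\sum_{s\in\Sigma}\phi(s)\psi(s)$.

\emph{Step 3: The matrices.} Fix an injective function $\lambda:\Sigma\to\CC$. The formula
\[
(\phi,\psi)\mapsto(\lambda\phi+\psi,\lambda\psi)
\]
defines an operator $A$ on $H_+\oplus H'_-$ and an operator $B$ on $H_-\oplus H'_+$. Each eigenvalue $\lambda(s)$ has a single Jordan block, of size $2$. The dual of $A$ acts on $H'_+\oplus H_-$ by $(\phi,\psi)\mapsto(\lambda\phi,\phi+\lambda\psi)$, which becomes $B$ on exchanging the summands. So $B=A^T$ in suitable orthonormal bases. If $N$ is odd, we add to both $A$ and $B$ the same $1\times1$ summand, with a new eigenvalue.

By \eqref{E:theta}, multiplication by either $\Theta$ or $\Theta^T$ is an isomorphism from $H_+\oplus H_+$ onto $H_-\oplus H_-$ which, like its inverse, has norm at most $e^\rho$. Dualizing the statement for $\Theta^T$ gives the same bounds for multiplication by $\Theta$ from $H'_-\oplus H'_-$ onto $H'_+\oplus H'_+$. The direct sum of these two multiplications by $\Theta$, extended by the identity if $N$ is odd, intertwines $A\oplus A$ with $B\oplus B$. Hence
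\[
\kappa(A\oplus A,B\oplus B)\le e^{2\rho}=K.
\]

\emph{Step 4: The lower bound.} Let $W\in\cI(A,B)$ be invertible, let $\kappa:=\kappa(W)$, and scale $W$ so that $\|W\|=\|W^{-1}\|=\sqrt\kappa$. As $W$ maps eigenvectors to eigenvectors with the same eigenvalue, it maps $H_+$ onto $H_-$, and acts there as multiplication by a zero-free function $w$ on $\Sigma$.

By \eqref{E:theta}, the functions $1,a,b_\pm$ are bounded by $e^\rho$ on $\Gamma_\rho$, so their norms are at most $e^\rho\sqrt{2D}$. We can therefore find $f\in\cP_-$ and $g_1,g_2\in\cP_+$, each of norm at most $2e^\rho\sqrt{2D\kappa}$, such that
\[
f=w,\qquad g_1=a/w,\qquad g_2=b_+/w\qquad\text{on }\Sigma.
\]
Set $g:=ag_1+b_-g_2$. Then $fg=1$ on $\Sigma$ and, by \eqref{E:eval},
\[
|f|,|g|\le R:=8e^{2\rho}\bigl(D\kappa\coth(\rho/2)\bigr)^{1/2}\quad\text{on }\Gamma_{\rho/2}.
\]
We claim that
\begin{equation}\label{E:claim}
2R^2>\sinh(\ell\rho/8).
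\end{equation}

Suppose not. On each line, $fg-1$ vanishes at $\ell$ equally spaced points. If $s$ is one of them, then $(fg-1)/\sin(\ell(t-s)/2)$ is an entire function of $t$ whose modulus is $2\pi$-periodic. Applying the maximum principle to it on $|\im t|\le\rho/2$, we obtain
\[
|fg-1|\le2R^2\,\frac{\cosh(\ell\rho/8)}{\sinh(\ell\rho/4)}=\frac{R^2}{\sinh(\ell\rho/8)}\le\frac12\quad\text{on }\Gamma_{\rho/4}.
\]
Thus $1/(2R)\le|f|\le R$ on $\Gamma_{\rho/4}$, and so, on that set,
\[
\bigl|\log|f|\bigr|\le\log(2R^2)\le\ell\rho/8\le N\rho.
\]
By \eqref{E:param2} and the choice of $D$, Lemma~\ref{L:parity} applies with $\eta:=\rho/4$ and $\Lambda:=N\rho$. It says that the curves $f(0,t)$ and $f(\pi/2,t)$ have winding numbers of the same parity. But $f\in\cP_-$. The first curve has period $\pi$, so its winding number is even. The second changes sign when $t$ is increased by $\pi$, so its winding number is odd. This contradiction proves \eqref{E:claim}.

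For large $N$ we have $\sinh(\ell\rho/8)\ge e^{\ell\rho/8}/4$, so \eqref{E:claim} gives
\[
\log\kappa\ge\frac{\ell\rho}{8}-4\rho-\log\bigl(512N\coth(\rho_0/2)\bigr).
\]
By \eqref{E:param}, $\ell/\log N\to\infty$ as $N\to\infty$, uniformly for $K\ge K_0$. Since $\rho\ge\rho_0$, it follows that, for large $N$,
\[
\log\kappa\ge\frac{\ell\rho}{16}\ge\frac{N\log K}{97920\,u}\ge10^{-5}\,\frac{N(\log K)^2}{\log(NK)}.
\]
As $W$ was arbitrary, \eqref{E:sharp} holds.
\end{proof}

\end{document}
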